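\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}_\beta}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{\Large\bf A Short Proof of Posterior Asymptotic Normality for One Coordinate in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse regression model $Y=Xb+\epsilon$, Yang showed that a suitable prior makes the posterior of a single coordinate asymptotically normal around an efficient estimator, with no condition on signal strength. That proof reparametrizes the model and invokes the posterior contraction theory of Gao, van der Vaart and Zhou. We give a short, self-contained proof that needs neither. The marginal likelihood is bounded below at two points, the truth and the point at which the posterior density is evaluated. The geometric mean of the two bounds reduces contraction to a Gaussian integral. Under the original assumptions we obtain convergence in total variation, for a proper prior that depends only on $X$.
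\end{abstract}

\section{Introduction.}

We observe
\begin{equation}\label{model}
Y=Xb+\epsilon,\qquad \epsilon\sim\cN(0,I_n),
\end{equation}
where $X$ is a nonrandom $n\times p$ matrix with columns $X_1,\dots,X_p$, and $p$ may exceed $n$. The true value $\beta$ of $b$ has at most $s^*$ nonzero entries, for an integer $s^*\ge1$. Limits are taken as $n,p\to\infty$, and $X$, $s^*$ and $\beta$ may vary with $n$. For a vector, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $l_1$ norm and $|\cdot|_0$ the number of nonzero entries. We put $b_{-1}=(b_2,\dots,b_p)$. The law of $Y$ under the truth is $\Pb$ and the posterior is $\mu_Y$. Both symbols also denote expectations.

\medskip

In fixed dimension the posterior is asymptotically normal, by the Bernstein--von Mises theorem~\cite[Chapter 10]{vdv}. In high dimension a sparse prior gives a mixture of normals, which reduces to one normal when the nonzero coefficients are large enough~\cite{csv}. For a single coordinate one can ask for more. Zhang and Zhang~\cite{zz} constructed, without any condition on signal strength, estimators that satisfy
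\begin{equation}\label{expansion}
\hat\beta_1=\bar\beta_1+o_p\!\left(\frac1{\sqrt n}\right),
\qquad\text{where }\ \bar\beta_1=\beta_1+\frac{X_1^T\epsilon}{|X_1|^2}.
\end{equation}
Yang~\cite{yang} found a Bayesian counterpart under the following assumptions.

\begin{assumption}\label{a.corr}
Put $\gamma_i=X_1^TX_i/|X_1|^2$ and $\lambda_n=\sqrt{(\log p)/n}$. For a constant $c_1$, we have $\max_{i\ge2}|\gamma_i|\le c_1\lambda_n$.
\end{assumption}

\begin{assumption}\label{a.rec}
For constants $c_2,c'>0$, we have $|Xu|\ge c'\sqrt n\,|u_J|$ whenever $J\subset\{1,\dots,p\}$, $|J|\le3s^*$ and $|u_{J^C}|_1\le c_2|u_J|_1$.
\end{assumption}

\begin{assumption}\label{a.dim}
$s^*\log p=o(\sqrt n)$.
\end{assumption}

Assumption~\ref{a.rec} is the restricted eigenvalue condition of~\cite{brt}. We use it only with $J$ equal to the support of $u$, where it reads
\begin{equation}\label{sparse.eig}
|Xu|\ge c'\sqrt n\,|u|\qquad\text{if }|u|_0\le3s^*.
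\end{equation}

\begin{remark}
The arXiv version of~\cite{yang} prints Assumption~\ref{a.corr} without the absolute value, but applies it with one, as in the proof of Theorem 3 there. The absolute value is necessary. Suppose $|X_1|=|X_2|=\sqrt n$ and $\gamma_2=-1/2$. The truths $0$ and $(0,n^{-1/2},0,\dots,0)$ give mutually contiguous laws, while their versions of $\bar\beta_1$ differ by $1/(2\sqrt n)$ as functions of $Y$. No estimator then satisfies~\eqref{expansion} under both.
\end{remark}

\begin{theorem}[{Yang~\cite[Theorem 2]{yang}}]\label{yang.th}
Suppose that Assumptions~\ref{a.corr}--\ref{a.dim} hold and $|X_1|=O(\sqrt n)$. Then there are a prior on $b$ and an estimator $\hat\beta_1$ satisfying~\eqref{expansion} such that, in the bounded-Lipschitz metric,
\[
\left\|\cL\big(|X_1|(b_1-\hat\beta_1)\mid Y\big)-\cN(0,1)\right\|_{BL}\to0
\quad\text{in $\Pb$-probability.}
\]
\end{theorem}

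Our purpose is to prove this theorem from first principles. The argument gives it in the following form, where $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

\begin{theorem}\label{main.th}
Suppose that Assumptions~\ref{a.corr}--\ref{a.dim} hold and $|X_1|=O(\sqrt n)$. Give $b$ the proper prior defined by~\eqref{prior} below, which depends only on $X$. Then every estimator $\hat\beta_1$ with expansion~\eqref{expansion} satisfies
\begin{equation}\label{goal}
\Pb\left\|\cL\big(|X_1|(b_1-\hat\beta_1)\mid Y\big)-\cN(0,1)\right\|_{TV}\to0.
\end{equation}
The posterior median of $b_1$ is such an estimator.
\end{theorem}

Theorem~\ref{yang.th} follows, because $\|\cdot\|_{BL}\le2\|\cdot\|_{TV}$. Section~\ref{sec.prior} describes the earlier arguments and defines the prior. The proof in Section~\ref{sec.proof} uses none of the results cited in this paper.

\section{The prior and the ideas behind it.}\label{sec.prior}

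\subsection{Where does the difficulty lie?}

Let $Z=X_1^T(Xb-Y)/|X_1|$ be the component of $Xb-Y$ along $X_1$. Substituting $Y=X\beta+\epsilon$ gives the identity behind de-biasing~\cite{zz,yang}:
\begin{equation}\label{identity}
|X_1|(b_1-\bar\beta_1)=Z-|X_1|\sum_{i\ge2}\gamma_i(b_i-\beta_i).
\end{equation}
It therefore suffices that, under the posterior, $Z$ be nearly standard normal and $|b_{-1}-\beta_{-1}|_1$ be $O(s^*\lambda_n)$. We take this plan from Yang, together with the idea of exempting $b_1$ from the sparsity penalty.

\medskip

The $l_1$ bound is the hard part. Yang changes variables so that the likelihood factorizes, which leaves a regression on the columns $X_2,\dots,X_p$ projected away from $X_1$. A compatibility condition is transferred to this new design. The bound is then quoted from Gao, van der Vaart and Zhou~\cite{gvz}, who derive it from their general oracle inequality for structured linear models. The estimator $\hat\beta_1$ comes from a separate analysis of the LASSO.

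\medskip

Later work has the same need for contraction. Castillo, L'Huillier, Ray and Travis~\cite{clrt} keep the change of variables, and treat other priors and a variational approximation. Chen, Fang and Liu~\cite{cfl} correct the posterior draws afterwards, with $l_1$ contraction as an input. Direct contraction arguments are available for data-dependent priors~\cite{mmw,bg}, and for bounded coefficients by a union bound over chi-square variables~\cite{lgl}. Here the prior may not use $Y$, and $\beta$ is unbounded.

\subsection{A square-root bound for the posterior.}

Let $\varphi$ be the $\cN(0,I_n)$ density. Completing the square gives
\begin{equation}\label{affinity}
\int\sqrt{\varphi(y-Xb)\,\varphi(y-X\beta)}\,dy=e^{-|X(b-\beta)|^2/8}.
\end{equation}
Suppose for a moment that the prior is discrete, with masses $\pi(b)$ and $\pi(\beta)>0$. The denominator in Bayes' formula is at least its term at $b$, and at least its term at $\beta$. So it is at least their geometric mean, and~\eqref{affinity} yields
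\[
\Pb\,\mu_Y\{b\}\le\sqrt{\pi(b)/\pi(\beta)}\;e^{-|X(b-\beta)|^2/8}.
\]
Pairing square roots of prior masses with Hellinger affinities is an old device; see Barron and Cover~\cite{bc} and Walker~\cite{walker}. Belitser and Ghosal~\cite{bg} similarly use powers of posterior odds between models.

\medskip

Our observation is that the same bound holds, up to a factor $\sqrt e$, for the posterior \emph{density} under a continuous sparse prior. It is known how to bound the denominator below at $\beta$, by a translation and Jensen's inequality~\cite{csv,gvz}. That argument never uses the fact that $\beta$ is the truth, so we apply it at $b$ as well. One moment bound then controls model size and prediction error together, with no tests, covering numbers or tail bounds for the noise.

\subsection{The prior.}

For $S\subset\{2,\dots,p\}$, let $V_S$ be the space of vectors in $\mathbb{R}^p$ supported in $S\cup\{1\}$. Call $S$ \emph{admissible} if $X$ is injective on $V_S$. For such $S$, let $\nu_S$ be Lebesgue measure on $V_S$, scaled so that
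\begin{equation}\label{scale}
\int e^{-|Xu|^2}\,\nu_S(du)=1.
\end{equation}
Put $\nu=\sum_S\nu_S$, the sum being over admissible sets, and write $k(b)=|b_{-1}|_0$. The prior is the probability measure whose $\nu$-density is proportional to
\begin{equation}\label{prior}
\pi(b)=p^{-6k(b)}\,e^{-|Xb|/n}.
\end{equation}
This function is integrable, since $|Xb|$ is a norm on each of the finitely many spaces involved. By~\eqref{sparse.eig}, every $S$ with $|S|\le s^*$ is admissible. The posterior has $\nu$-density $f_Y(b)/m(Y)$, where
\[
f_y(b)=\pi(b)\,\varphi(y-Xb),\qquad m(y)=\int f_y\,d\nu.
\]

This is a variant of the elliptical Laplace prior of~\cite{gvz}, with the first coordinate included in every model. As in that paper, the Laplace normalizing constants are kept out of the posterior. It differs from Yang's prior, which has a separate Gaussian factor whose variance is chosen according to the size of $\beta$.

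\section{Proof of Theorem~\ref{main.th}.}\label{sec.proof}

Condition on $Y$ and $b_{-1}$. The measure $\nu$ is the product of Lebesgue measure in $b_1$ and a measure in $b_{-1}$, so $b_1$ has conditional Lebesgue density proportional to
\[
\exp\left(-\tfrac12|Xb-Y|^2-|Xb|/n\right).
\]
Now $Xb-Y=ZX_1/|X_1|+w$, where $w$ is orthogonal to $X_1$ and does not depend on $b_1$. Hence $|Xb-Y|^2=Z^2+|w|^2$, and $|Xb|$ is a $1$-Lipschitz function of $Z$. The conditional density of $Z$ is therefore proportional to $\phi(z)e^{h(z)}$ with $|h(z)|\le|z|/n$. Here $\phi$ is the standard normal density, and $\Phi$ will be its distribution function. Both this conditional density and $\phi$ are at least
\[
\frac{\phi(z)e^{-|z|/n}}{\int\phi(t)e^{|t|/n}\,dt},
\]
whose integral is $\Phi(-1/n)/\Phi(1/n)\ge1-2/n$. Thus
\begin{equation}\label{conditional}
\left\|\cL(Z\mid Y,b_{-1})-\cN(0,1)\right\|_{TV}\le2/n.
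\end{equation}

The other term in~\eqref{identity} is controlled by the next lemma, whose proof closes the section.

\begin{lemma}\label{l1.lem}
If~\eqref{sparse.eig} holds and $|\beta|_0\le s^*$, then
\[
\Pb\,\mu_Y\left\{|b-\beta|_1>20s^*\lambda_n/c'\right\}\le e^{10}p^{-s^*}.
\]
\end{lemma}

Let $\hat\beta_1$ be any measurable function of $Y$. By~\eqref{identity}, $|X_1|(b_1-\hat\beta_1)=Z-\Delta$, where $\Delta$ is a function of $(Y,b_{-1})$. Assumption~\ref{a.corr} gives
\[
|\Delta|\le c_1\lambda_n|X_1|\,|b-\beta|_1+|X_1|\,|\hat\beta_1-\bar\beta_1|.
\]
A shift by $\Delta$ moves $\cN(0,1)$ by at most $1\wedge|\Delta|$ in total variation. Combine this with~\eqref{conditional}, average over $b_{-1}$ and $Y$, and apply Lemma~\ref{l1.lem}. The left side of~\eqref{goal} is then at most
\[
\frac2n+e^{10}p^{-s^*}
+\frac{20c_1}{c'}\cdot\frac{|X_1|}{\sqrt n}\cdot\frac{s^*\log p}{\sqrt n}
+\Pb\left(1\wedge|X_1|\,|\hat\beta_1-\bar\beta_1|\right).
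\]
Since $|X_1|=O(\sqrt n)$, this tends to zero under Assumption~\ref{a.dim} and~\eqref{expansion}. That proves~\eqref{goal}.

\medskip

The claim about the posterior median $M$ of $b_1$ follows by a standard argument (compare~\cite[Section 4.1]{cfl}). The posterior of $b_1$ has no atoms, so~\eqref{goal} with $\hat\beta_1=\bar\beta_1$ shows that $\Phi(|X_1|(M-\bar\beta_1))\to1/2$ in probability. Hence $|X_1|(M-\bar\beta_1)=o_p(1)$. By~\eqref{sparse.eig} we have $|X_1|\ge c'\sqrt n$, so $M$ satisfies~\eqref{expansion}.\qed

\begin{proof}[Proof of Lemma~\ref{l1.lem}]
Take any $b$ for which the support $S$ of $b_{-1}$ is admissible. This covers $\beta$ and $\nu$-almost every $b$. For $u\in V_S$ we have $k(b+u)\le k(b)$ and $|Xu|/n\le(1+|Xu|^2)/2$. So for every $y$,
\[
f_y(b+u)\ge e^{-1/2}f_y(b)\,e^{(y-Xb)^TXu}\,e^{-|Xu|^2}.
\]
By~\eqref{scale}, $e^{-|Xu|^2}\nu_S(du)$ is a probability measure with mean zero. Translation invariance of $\nu_S$ and Jensen's inequality give
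\begin{equation}\label{denominator}
m(y)\ge\int f_y(b+u)\,\nu_S(du)\ge e^{-1/2}f_y(b).
\end{equation}

Apply~\eqref{denominator} at both $b$ and $\beta$ to get $m(y)\ge e^{-1/2}\sqrt{f_y(b)f_y(\beta)}$. Write $r=r(b)=|X(b-\beta)|$, and note that $\pi(b)/\pi(\beta)\le p^{6s^*-6k(b)}e^{r}$. By~\eqref{affinity} and the inequality $r/2\le1+r^2/16$,
\begin{equation}\label{density}
\Pb\,\frac{f_Y(b)}{m(Y)}
\le e^{1/2}\sqrt{\frac{\pi(b)}{\pi(\beta)}}\;e^{-r^2/8}
\le e^{3/2}\,p^{3s^*-3k(b)}\,e^{-r^2/16}.
\end{equation}

We integrate this bound against $G(b)=p^{2k(b)}e^{r^2/32}$. For each admissible $S$, we have $k(b)=|S|$ for $\nu_S$-almost every $b$, and
\[
\int e^{-r^2/32}\,d\nu_S\le\int e^{-|Xu|^2/32}\,\nu_S(du)=32^{(|S|+1)/2}\le6^{|S|+1}.
\]
The first step replaces $X\beta$ by its orthogonal projection onto $XV_S$, which can only decrease $r$, and then translates. The second rescales~\eqref{scale}. By Tonelli's theorem,
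\begin{align*}
\Pb\,\mu_YG
&\le6e^{3/2}p^{3s^*}\sum_{S\subset\{2,\dots,p\}}(6/p)^{|S|}\\
&=6e^{3/2}p^{3s^*}(1+6/p)^{p-1}\le e^{10}p^{3s^*}.
\end{align*}

Markov's inequality now gives $\Pb\,\mu_Y\{G\ge p^{4s^*}\}\le e^{10}p^{-s^*}$. If $G(b)<p^{4s^*}$, then $k(b)\le2s^*-1$ and $r^2\le128s^*\log p$. In that case $|b-\beta|_0\le1+k(b)+k(\beta)\le3s^*$, and~\eqref{sparse.eig} yields
\[
|b-\beta|_1\le\sqrt{3s^*}\,|b-\beta|
\le\frac{\sqrt{3s^*}\;r}{c'\sqrt n}
\le\frac{20s^*\lambda_n}{c'}.\qedhere
\]
\end{proof}

\end{document}
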